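\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{result}{Result}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pp}{\mathrm{pp}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\Min}[1]{\textup{\textsc{Min}-$#1$-TEDSC}}

\title{Constrained Schedule Completion:\\
Near-Tight Hardness of Approximation and Improved Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{Temporally Edge Disjoint Schedule Completion} (TEDSC), a set of time-stamped edges of a directed graph has to be covered by as few temporally edge disjoint walks as possible. D\"oring, Mohrin, and Skretas bound either the length or the lifespan of each walk by $h$. They approximate both variants within $2-1/h$ and solve the lifespan variant in polynomial time on each fixed bidirected star.

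We lower the ratio to $2-1/(h-1)$ for both variants and all $h\ge2$, and we show that little room remains. When $h$ is part of the input, the ratio $2-h^{\delta-1}$ is NP-hard for every $\delta\in(0,1)$, and the Exponential Time Hypothesis excludes the ratio $2-\omega(\log^2h)/h$ in polynomial time. Every constant ratio below $2$ is NP-hard already for a sufficiently large constant $h$. These lower bounds hold for both variants, on acyclic graphs and on bidirected graphs. We also solve the lifespan variant in polynomial time on every fixed graph in which each vertex has equal indegree and outdegree. This includes all bidirected graphs and answers the question of D\"oring et al.\ about trees.
\end{abstract}

\section{Introduction}

A railway operator that has promised to run trains over certain tracks at certain times still has to join these movements into routes. A train may travel empty between two of them, but it then occupies tracks that other trains need. Fuel and working hours also limit how much a single route can do. D\"oring, Mohrin, and Skretas~\cite{DMS} model this task as \textsc{Temporally Edge Disjoint Schedule Completion} (TEDSC).

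The input is a directed graph $G$ with $n$ vertices and $m$ edges, together with a set $D$ of \emph{demands}. A demand $(u,v,t)$ requires that some walk traverses the edge $(u,v)$ at time $t$. Every edge can be used at every time step, but by only one walk per step. In \Min{\ell}, each walk may have at most $h$ edges. In \Min{\tau}, each walk may last at most $h$ time steps, waiting included. In both problems we seek the smallest number $\OPT$ of walks that cover all demands.

Without the bound $h$, the problem reduces to network flow. With it, both variants are NP-hard, and D\"oring et al.\ give a $(2-1/h)$-approximation~\cite[Result~9]{DMS}. They also solve the lifespan variant on bidirected stars in time $(n+|D|)^{O(n)}$~\cite[Result~8]{DMS} and ask whether this extends to trees. We improve both algorithms and prove that the approximation ratio is close to the best possible.

The rest of this section states our results and reviews earlier work. Sections~\ref{sec:prelim} and~\ref{sec:problem} collect tools and definitions. Section~\ref{sec:hard} proves the lower bounds, Section~\ref{sec:exact} gives the exact algorithm, and Section~\ref{sec:approx} gives the approximation algorithm. Section~\ref{sec:conclusion} lists open questions.

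\subsection{Our Contribution}

Our main result says that neither the constant $2$ nor the exponent of $h$ in the ratio $2-h^{-1}$ can be improved, unless $\mathrm P=\mathrm{NP}$.

\begin{result}\label{res:hard}
Let $\chi\in\{\ell,\tau\}$ and let $h$ be part of the input. For every $\delta\in(0,1)$, it is NP-hard to approximate \Min{\chi} within $2-h^{\delta-1}$. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm has ratio $2-\omega(\log^2h)/h$.
\end{result}

The proof uses a block that lets two walks trade places if a formula is satisfiable. We chain many copies of the block, and choose the times so that a walk which fails to trade places is slightly too long. An unsatisfiable formula then costs one extra walk per copy. The auxiliary walks that evaluate the formula are shared by all copies, so their number is negligible.

This reduction lets $h$ grow with the formula. A fault-tolerant version of it works for constant $h$.

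\begin{result}\label{res:const}
There is a constant $\beta>0$ such that, for every sufficiently large fixed $h$, both \Min{\ell} and \Min{\tau} are NP-hard to approximate within $2-h^{-\beta}$.
\end{result}

Results~\ref{res:hard} and~\ref{res:const} hold on directed acyclic graphs (DAGs) and on bidirected graphs, even if every vertex has at most three neighbors.

We next consider fixed networks. Call a graph \emph{balanced} if each vertex has equal indegree and outdegree. Every bidirected graph is balanced.

\begin{result}\label{res:exact}
On balanced graphs, \Min{\tau} can be solved in time $(n+|D|)^{O(m)}$, up to a factor polynomial in the input size.
\end{result}

For bidirected trees, and more generally for bidirected planar graphs, the exponent is $O(n)$. This matches the bound previously known for stars. The length variant is NP-hard already on a bidirected path with three vertices~\cite{DMS}, so it has no such algorithm unless $\mathrm P=\mathrm{NP}$.

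Finally, we improve the approximation ratio on all graphs by using general matching in place of minimum-cost flow.

\begin{result}\label{res:approx}
For $h\ge2$, both \Min{\ell} and \Min{\tau} can be approximated within $2-1/(h-1)$ in polynomial time.
\end{result}

The algorithm is exact for $h=2$ and lowers the ratio from $5/3$ to $3/2$ for $h=3$. For large $h$ the gain is small, as Result~\ref{res:hard} suggests it must be. Table~\ref{tab:results} summarizes the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Ratio & Status & Range of $h$\\
\midrule
$2-1/h$ & polynomial time~\cite{DMS} & all $h$\\
$2-1/(h-1)$ & polynomial time & all $h\ge2$\\
$2-\omega(\log^2h)/h$ & not polynomial under ETH & part of the input\\
$2-h^{\delta-1}$, any $\delta\in(0,1)$ & NP-hard & part of the input\\
$2-h^{-\beta}$, some $\beta>0$ & NP-hard & every large constant\\
\bottomrule
\end{tabular}
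\caption{Approximability of \Min{\ell} and \Min{\tau}. The last four rows are new.}
\label{tab:results}
\end{table}

\subsection{Related work}

The closest work is that of D\"oring et al.~\cite{DMS}. Their lower bounds concern exact and parameterized algorithms, and we know of no earlier inapproximability result for TEDSC. We reuse their compression of long periods without demands. We also follow their plan of minimizing a linear cost and then cutting overlong walks into pieces. Bounds on working time and spread time appear earlier in fixed job scheduling, where Fischetti, Martello, and Toth~\cite{FMT} give approximation algorithms. That model has no shared tracks. Temporally disjoint walks between given terminals~\cite{Klobas}, exact edge covers of temporal graphs~\cite{Deligkas}, and temporal path covers~\cite{Cioni} have been studied in the setting where the input prescribes when each edge is available.

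Our reductions combine several classical ideas. Guruswami et al.~\cite{GKRSY} create an approximation gap by placing copies of a hard two-path instance at many crossings, and Shepherd and Vetta~\cite{SV} apply this method to single-sink flows. That crossing instance needs directed cycles, because the two disjoint paths problem is polynomial on DAGs~\cite{FHW}. Time-expanded networks are acyclic, so we need a different one. We build it from controlled swaps~\cite{FT} and Bennett's method of computing and then uncomputing~\cite{Bennett}, in the spirit of permutation branching programs~\cite{Barrington}. Representing a truth value by a path through the occurrences of a variable goes back to Even, Itai, and Shamir~\cite{EIS}.

Our approximation algorithm charges extra for walks with a single edge. Treating singletons separately is familiar from set cover~\cite{DF} and path partition~\cite{Chen}. We combine it with flow constraints through the theorem of Edmonds and Johnson~\cite{EJ}.

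\section{Preliminaries}\label{sec:prelim}

Intervals consist of integers, and $[k]=[1,k]$. Graphs are directed unless we say otherwise. A graph is \emph{bidirected} if it contains the reverse of each of its edges.

\subsection{Temporal Walks}

A \emph{temporal edge} of $G$ is a triple $(u,v,t)$ with $(u,v)\in E(G)$ and a positive integer $t$. A \emph{temporal walk} is a nonempty sequence
\[
p=(v_0,v_1,t_1),(v_1,v_2,t_2),\dots,(v_{k-1},v_k,t_k)
\]
of temporal edges with $t_1<\dots<t_k$. It \emph{starts} at time $t_1$, has \emph{length} $\ell(p)=k$, and has \emph{lifespan} $\tau(p)=t_k-t_1+1$. Walks are \emph{temporally edge disjoint} (TED) if no temporal edge lies on two of them.

\subsection{Generalized Matching}

\begin{proposition}[Edmonds and Johnson~\cite{EJ}; see {\cite[Chapter~36]{Schrijver}}]\label{prop:ej}
Let $A$ be an integer matrix in which the absolute values in each column sum to at most $2$. Given integer lower and upper bounds on the entries of $x$ and of $Ax$, a rational linear function can be minimized over the integer vectors $x$ within these bounds in polynomial time.
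\end{proposition}

\subsection{Satisfiability}

The \emph{size} of a CNF formula is its number of literal occurrences, and clauses are nonempty. We use ETH in the following form, which follows from the sparsification lemma.

\begin{proposition}[\cite{IPZ}]\label{prop:eth}
Under ETH, there is $\eta_0>0$ such that 3-SAT on formulas of size $q$ cannot be decided in time $O(2^{\eta_0q})$.
\end{proposition}

A \emph{$(q,\Delta)$-system} is a list $\Phi=(\varphi_1,\dots,\varphi_N)$ of CNF formulas, each of size at most $q$, in which every variable occurs in at least one and at most $\Delta$ formulas. We write $\val(\Phi)$ for the largest number of these formulas that one assignment satisfies. The PCP theorem and parallel repetition give the following.

\begin{proposition}[\cite{ALMSS,Raz,Feige}]\label{prop:pcp}
There is $\gamma>0$ such that, for every fixed $r\ge1$, it is NP-hard to distinguish $(7r,5^r)$-systems with $\val(\Phi)=N$ from those with $\val(\Phi)\le2^{-\gamma r}N$.
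\end{proposition}

This is the standard Label Cover instance, namely the $r$-fold repeated clause--variable game of a 3-CNF formula with five occurrences per variable, written in bits. Each $r$-tuple of clauses owns $3r$ bits, and each $r$-tuple of variables owns $r$ bits. There is one formula for each tuple of clauses and each choice of one variable per clause. It checks $r$ clauses and $r$ equalities, so it has size $3r+4r$. A tuple of clauses takes part in $3^r$ formulas, and a tuple of variables in $5^r$.

\section{The Schedule Completion Problem}\label{sec:problem}

Let $D$ be a nonempty set of temporal edges of $G$. A \emph{demand time} is the time of an element of $D$, and $\Lambda$ is the largest demand time. A \emph{schedule} is a set of TED walks whose times lie in $[\Lambda]$. For $\chi\in\{\ell,\tau\}$, a schedule is \emph{feasible} if every demand lies on one of its walks and each of its walks $p$ has $\chi(p)\le h$.

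\begin{center}
\fbox{\parbox{0.85\linewidth}{\Min{\chi}\\[2pt]
\emph{Input:} A graph $G$, demands $D$, and an integer $h\ge1$, with numbers in binary.\\
\emph{Problem:} Find a feasible schedule with the fewest walks.}}
\end{center}

One walk per demand is feasible, so $\OPT\le|D|$. Although $\Lambda$ may be exponential in the input size, few time steps matter. Let
\[
T=\{t+j : t\text{ is a demand time and }0\le j\le n|D|\}\cap[\Lambda].
\]
We list $T$ as $t_1<\dots<t_M$, where $M=O(n|D|^2)$. A schedule is \emph{normal} if it uses only times in $T$ and each of its walks begins and ends with a demand. The next lemma is the gap compression of~\cite[Section~4.2]{DMS} in the form that we need.

\begin{lemma}\label{lem:normal}
Every instance has an optimal schedule that is normal.
\end{lemma}
\begin{proof}
Every walk of an optimal schedule contains a demand. Trim it to the part from its first to its last demand. Now let $t<t'$ be consecutive demand times with $t'-t>n|D|$. A walk that moves strictly between $t$ and $t'$ covers demands both before and after this period. Replace the moves of the $i$-th such walk in this period by a shortest path between the same two vertices, traversed within $[t+(i-1)n+1,\,t+in-1]$. These intervals are disjoint, and they lie in $T$ and before $t'$ because $i\le|D|$. No length increases and no lifespan changes.
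\end{proof}

\section{Hardness of Approximating Constrained TEDSC}\label{sec:hard}

We first pass to a path partition problem, which lets us treat both variants at once. We then construct the block and use it in two reductions. Throughout this section, $B=\lfloor(h-1)/2\rfloor$.

\subsection{Path Partitions of Timed DAGs}

A \emph{timed DAG} $H$ has an integer time $\theta(v)$ for each node $v$, with $\theta(u)<\theta(v)$ for each arc $(u,v)$. We say nodes and arcs to keep $H$ apart from $G$. A \emph{path partition} is a set of directed paths that contains every node exactly once. The \emph{span} of a path from $u$ to $v$ is $\theta(v)-\theta(u)$. Let $\pp(H,B)$ be the minimum size of a path partition in which all spans are at most $B$.

\begin{lemma}\label{lem:dag}
Given $H$ and $h$, we can construct a DAG $G$ and demands $D$ such that $\OPT=\pp(H,B)$ for both $\chi=\ell$ and $\chi=\tau$. The equality still holds after adding the reverse of every edge to $G$. The construction takes time polynomial in the size of $H$ and in $\max\theta-\min\theta$. If all indegrees and outdegrees of $H$ are at most $2$, then every vertex of $G$ has at most three neighbors.
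\end{lemma}
\begin{proof}
Shift the times so that $\min\theta=1$. For each node $v$, create an edge $(v^-,v^+)$ with a demand at time $2\theta(v)$. For each arc $(u,v)$, create a path from $u^+$ to $v^-$ with $2(\theta(v)-\theta(u))-1$ edges and new inner vertices. The degree bound is immediate. We can assign levels to the vertices so that $v^-$ has level $2\theta(v)$ and every edge raises the level by one. Reverse edges, if present, lower it by one.

Define the \emph{delay} of a temporal edge as its time minus the level of its tail. All demands have delay $0$. From one edge of a walk to the next, the delay never decreases. It stays the same only if the first edge raises the level and the second follows without waiting. Hence a walk that begins and ends with a demand never waits, uses no reverse edge, and has delay $0$ throughout.

Such a walk follows a path $P$ of $H$ and covers the demand of every node of $P$. Its length and its lifespan both equal $2\,\mathrm{span}(P)+1$, which is at most $h$ exactly if $\mathrm{span}(P)\le B$. TED walks do not share demands, so a normal feasible schedule gives a path partition of the same size. Conversely, the paths of a path partition give edge disjoint walks that cover $D$.
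\end{proof}

All timed DAGs below have indegrees and outdegrees at most $2$.

\subsection{The Exchange Block}

A \emph{block} of \emph{depth} $L$ is a timed DAG with times in $[0,L]$ and a set of \emph{wires}. Each wire has its own \emph{input} node at time $0$ and its own \emph{output} node at time $L$. In a path partition of a block, a \emph{break} is a node that ends a path and is not an output.

\begin{lemma}\label{lem:block}
Given a $(q,\Delta)$-system $\Phi$ with $N$ formulas, we can construct in polynomial time a block of depth $L=2(4q+1)(q(\Delta-1)+1)$. It has \emph{left} wires $\mathsf l_1,\dots,\mathsf l_N$, \emph{right} wires $\mathsf r_1,\dots,\mathsf r_N$, and $W\le2qN$ \emph{auxiliary} wires, and it satisfies the following.
\begin{enumerate}
\item[(a)] If $\val(\Phi)=N$, the block has a partition into input--output paths that exchanges $\mathsf l_c$ with $\mathsf r_c$ for every $c\in[N]$ and maps every auxiliary wire to itself.
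\item[(b)] In a path partition with $b$ breaks, there are at most $\val(\Phi)+\Delta b$ indices $c$ for which the path starting at the input of $\mathsf l_c$ does not end at the output of $\mathsf l_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
We describe a circuit that permutes tokens on wires and then turn it into a timed DAG. The auxiliary wires are one \emph{scratch wire} per literal occurrence and one \emph{control wire} per variable.

\medskip\noindent\emph{The circuit.}
Fix $c$ and a clause $\lambda_1\lor\dots\lor\lambda_j$ of $\varphi_c$. Let $w^0=\mathsf l_c$, and let $w^1,\dots,w^j$ be the scratch wires of the clause. The gate $g_i$ swaps the tokens on $w^{i-1}$ and $w^i$ if $\lambda_i$ is false, and does nothing otherwise. Apply the sequence
\[
g_1,\dots,g_{j-1},\,g_j,\,g_{j-1},\dots,g_1
\]
to a token on $w^0$. If $\lambda_i$ is the first true literal, the token moves to $w^{i-1}$ and back to $w^0$. If all literals are false, it ends on $w^j$.

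Let $P_c$ be the concatenation of these sequences over the clauses of $\varphi_c$, and let $\pi$ be the permutation of wires that $P_c$ performs under a given assignment. Different clauses have different scratch wires, so $\pi$ fixes $\mathsf l_c$ exactly if $\varphi_c$ is true. It always fixes $\mathsf r_c$.

The circuit of $\varphi_c$ consists of $P_c$, an unconditional swap of $\mathsf l_c$ and $\mathsf r_c$, and $P_c$ in reverse order. It has at most $4q+1$ gates, and its total effect is the transposition of $\pi^{-1}(\mathsf l_c)$ and $\mathsf r_c$. Thus:
\begin{quote}
$(*)$ If $\varphi_c$ is true, its circuit exchanges $\mathsf l_c$ with $\mathsf r_c$ and fixes all other wires. If $\varphi_c$ is false, its circuit fixes $\mathsf l_c$.
\end{quote}

Each formula shares variables with at most $q(\Delta-1)$ others. Color the formulas greedily with $q(\Delta-1)+1$ colors so that formulas of equal color share no variable. Reserve $4q+1$ consecutive steps for each color, and run the circuits of that color in parallel during these steps. This takes $\sigma=L/2$ steps. In each step, every wire takes part in at most one gate and every variable controls at most one gate.

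\medskip\noindent\emph{The timed DAG.}
Each wire $w$ other than a control wire gets nodes $w_0,\dots,w_\sigma$ with $\theta(w_i)=2i$. The control wire of a variable $x$ gets only two nodes $x_0$ and $x_\sigma$, at times $0$ and $L$. The nodes with index $0$ are the inputs, and those with index $\sigma$ are the outputs. For step $i$, we add the following.
\begin{itemize}
\item For a non-control wire $w$ that is in no gate, add the arc $(w_{i-1},w_i)$.
\item For an unconditional swap of wires $w$ and $\bar w$, add $(w_{i-1},\bar w_i)$ and $(\bar w_{i-1},w_i)$.
\item For a gate on $w$ and $\bar w$ controlled by $x$, put $u=w_{i-1}$ and $v=\bar w_{i-1}$. Name the nodes $\{u',v'\}=\{w_i,\bar w_i\}$ so that the gate sends $u$ to $u'$ and $v$ to $v'$ when $x=0$. Add a \emph{marker} node $\mu$ at time $2i-1$. Add $(u,\mu)$, $(\mu,u')$, and $(v,v')$ as \emph{$0$-arcs of $x$}. Add $(u,v')$ and $(v,u')$ as \emph{$1$-arcs of $x$}.
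\end{itemize}
Finally, let $\mu_1,\dots,\mu_k$ be the markers of $x$ in increasing order of time. Add $(x_0,x_\sigma)$ as a $0$-arc of $x$, and add the arcs of the path $x_0,\mu_1,\dots,\mu_k,x_\sigma$ as $1$-arcs of $x$.

Consider the undirected bipartite graph $F$ with a vertex $v^\vout$ for every non-output node $v$, a vertex $v^\vin$ for every non-input node $v$, and an edge $u^\vout v^\vin$ for every arc $(u,v)$. The arcs of any path partition form a matching of $F$. A gate controlled by $x$ contributes the path
\[
\mu^\vin\overset{0}{\text{---}}u^\vout\overset{1}{\text{---}}(v')^\vin
\overset{0}{\text{---}}v^\vout\overset{1}{\text{---}}(u')^\vin\overset{0}{\text{---}}\mu^\vout,
\]
where the labels give the arc types. The $1$-arcs between consecutive markers join these paths into one path from $\mu_1^\vin$ to $\mu_k^\vout$. It is closed into a cycle by
\[
\mu_k^\vout\overset{1}{\text{---}}x_\sigma^\vin\overset{0}{\text{---}}x_0^\vout\overset{1}{\text{---}}\mu_1^\vin .
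\]
So the arcs of $x$ form a component of $F$ that is a cycle alternating between $0$-arcs and $1$-arcs. All other components of $F$ are single edges.

\medskip\noindent\emph{Proof of (a).}
Let $A$ satisfy all formulas. Take the $A(x)$-arcs of every variable $x$, and all arcs that belong to no variable. This is a perfect matching of $F$, so it partitions the block into input--output paths. The path from $x_0$ ends at $x_\sigma$, and it visits the markers of $x$ exactly if $A(x)=1$. The other paths follow the tokens of the circuits under $A$. Now apply $(*)$.

\medskip\noindent\emph{Proof of (b).}
The breaks are exactly the nodes $v$ for which $v^\vout$ is unmatched. If the cycle of $x$ has no unmatched vertex $v^\vout$, then the matching is perfect on this cycle. It therefore contains exactly the $0$-arcs or exactly the $1$-arcs of $x$, and we set $A(x)$ accordingly. Assign the other variables arbitrarily.

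A break $v$ \emph{spoils} formulas as follows. If $v^\vout$ lies on the cycle of $x$, it spoils all formulas containing $x$. Otherwise $v$ lies on a wire of one circuit, and it spoils the formula of that circuit. At most $\Delta b$ formulas are spoiled. If $\varphi_c$ is not spoiled, the path from the input of $\mathsf l_c$ follows its token through the whole circuit under $A$. By $(*)$, it ends at the output of $\mathsf l_c$ unless $A$ satisfies $\varphi_c$. The latter holds for at most $\val(\Phi)$ indices.
\end{proof}

Both reductions combine copies of this block in the same way. An \emph{assembly} is a sequence of copies, divided into $K$ consecutive \emph{phases}, in which a wire may be used by several copies. The $j$-th copy is shifted to begin at time $(j-1)(L+1)$. On every wire, an arc joins the output of each copy to the input of the next copy that uses this wire. Let $\Gamma$ be $L+1$ times the number of copies, so that all their nodes have times in $[0,\Gamma-1]$.

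Some wires are declared \emph{private} to a phase $i$ and are used in that phase only. Each of them gets a \emph{source} at time $-i$ with an arc to its first input. It also gets a \emph{sink} at time $B+1-i$ with an arc from its last output. We require $B\ge\Gamma+K$, which makes the assembly a timed DAG.

\begin{observation}\label{obs:span}
A path in an assembly has span greater than $B$ if and only if it leads from a source to a sink of the same phase.
\end{observation}
\begin{proof}
A source of phase $i$ can reach a sink of phase $i'$ only if $i'\ge i$, and the span is then $B+1+i-i'$. A path that does not start at a source has its times in $[0,B]$. A path that does not end at a sink has its times in $[-K,\Gamma]$.
\end{proof}

If $\val(\Phi)=N$, we can use the partition of Lemma~\ref{lem:block}(a) in every copy, together with all arcs outside the copies. We call the result the \emph{canonical} partition. It has as many paths as the assembly has wires.

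\subsection{Reduction from 3-SAT}

\begin{theorem}\label{thm:gap}
Given a 3-CNF formula $\varphi$ of size $q\ge1$ and an integer $h\ge48q$, we can compute in time $h^{O(1)}$ an instance $(G,D,h)$ and an integer $k$ such that, for both $\chi=\ell$ and $\chi=\tau$:
\begin{itemize}
\item if $\varphi$ is satisfiable, then $\OPT\le k$;
\item otherwise, $\OPT>(2-288q^2/h)\,k$.
\end{itemize}
The graph $G$ can be chosen acyclic or bidirected, with at most three neighbors per vertex.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:block} to $\Phi=(\varphi)$, so that $N=\Delta=1$, $L=8q+2$, and $W\le2q$. Put $K=\lfloor B/(L+2)\rfloor$. Since $B\ge h/4\ge12q\ge L+2$, we have $K\ge1$ and hence
\[
K\ge\frac{B}{2(L+2)}\ge\frac{h}{96q}.
\]
Build an assembly $H$ with $K$ phases of one copy each. The left wire of each copy is private to its phase. The right wire and the auxiliary wires are shared by all copies. Then $\Gamma+K=K(L+2)\le B$, and there are $k=K+W+1$ wires. We output the instance that Lemma~\ref{lem:dag} constructs from $H$.

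Suppose that $\varphi$ is satisfiable. In the canonical partition, the path from the source of phase $i$ leaves the $i$-th copy on the right wire, so it misses the sink of phase $i$. Observation~\ref{obs:span} gives $\pp(H,B)\le k$.

Suppose now that $\varphi$ is unsatisfiable, and take a path partition with spans at most $B$. The last nodes of the $k$ wires have no outgoing arcs, so each of them ends a path. Call every other end of a path \emph{extra}. We claim that each phase has an extra end, either at its source or in its copy of the block. Otherwise, the path from the source enters the left input, and the partition induced on the copy has no breaks. By Lemma~\ref{lem:block}(b) with $\val(\Phi)=0$, the path reaches the left output. It then continues to the sink of the same phase, contradicting Observation~\ref{obs:span}. Therefore
\[
\frac{\pp(H,B)}{k}\ge\frac{k+K}{k}=2-\frac{W+1}{k}>2-\frac{3q}{K}\ge2-\frac{288q^2}{h}.\qedhere
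\]
\end{proof}

Two choices of $h$ now give Result~\ref{res:hard}.

\begin{corollary}
Let $\chi\in\{\ell,\tau\}$ and let $h$ be part of the input.
\begin{enumerate}
\item[(a)] For every $\delta\in(0,1)$, approximating \Min{\chi} within $2-h^{\delta-1}$ is NP-hard.
\item[(b)] Under ETH, no polynomial-time algorithm for \Min{\chi} has ratio $2-f(h)/h$ for a function $f$ with $f(h)/\log^2h\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
An algorithm with ratio $2-f(h)/h$ separates the two cases of Theorem~\ref{thm:gap} whenever $f(h)\ge288q^2$. For (a), take $f(h)=h^\delta$ and $h=(288q^2)^{\lceil1/\delta\rceil}$, which is polynomial in $q$. For (b), fix $\eta>0$ and take $h=2^{\lceil\eta q\rceil}$. For all large $q$, we have $h\ge48q$ and $f(h)\ge288q^2$. The algorithm then decides 3-SAT in time $2^{O(\eta q)}$, where the constant in the exponent does not depend on $\eta$. For small $\eta$, this contradicts Proposition~\ref{prop:eth}.
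\end{proof}

\subsection{Reduction from Label Cover}

To keep $h$ constant, we evaluate many small formulas in parallel. A single break can now help $\Delta$ paths, which would make cheating profitable. We therefore force each path through many barriers in series, and give each barrier its own auxiliary wires. One of the barriers must then have few breaks.

\begin{theorem}\label{thm:const}
There is $\beta>0$ such that, for every sufficiently large fixed $h$ and for $\chi\in\{\ell,\tau\}$, approximating \Min{\chi} within $2-h^{-\beta}$ is NP-hard. This holds on DAGs and on bidirected graphs, with at most three neighbors per vertex.
\end{theorem}
\begin{proof}
Let $K\ge4$ be an integer, which we choose at the end depending only on $h$. Apply Proposition~\ref{prop:pcp} with $r=\lceil\gamma^{-1}\log_2K\rceil$. It is then NP-hard to distinguish $\val(\Phi)=N$ from $\val(\Phi)\le N/K$ for $(q,\Delta)$-systems with $q=7r$ and $\Delta=5^r$. Take the block of such a system, and set
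\[
R=\Delta K,\qquad J=qRK.
\]
The numbers $q,\Delta,L,R,J$ are all at most $K^{O(1)}$, independently of $N$.

\medskip\noindent\emph{Construction.}
A \emph{bundle} is a tuple of $N$ wires. The assembly $H$ has $K$ phases, which share $J$ \emph{transfer bundles}. In addition, each phase has the following wires of its own:
\begin{itemize}
\item $J$ bundles of private wires, and thus $JN$ sources and $JN$ sinks;
\item $R-1$ \emph{buffer bundles} $C_1,\dots,C_{R-1}$;
\item sets $X_1,\dots,X_R$ of $W$ auxiliary wires each.
\end{itemize}
A phase consists of $J$ rounds. In round $j$, let $C_0$ denote the $j$-th private bundle of the phase, and let $C_R$ denote the $j$-th transfer bundle. The round consists of $2R-1$ copies of the block, with \emph{ranks}
\[
1,\dots,R-1,\,R,\,R-1,\dots,1
\]
in this order. A copy of rank $\rho$ has left wires $C_{\rho-1}$, right wires $C_\rho$, and auxiliary wires $X_\rho$.

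We have $\Gamma=KJ(2R-1)(L+1)$, so $\Gamma+K\le K^\kappa$ for an absolute constant $\kappa$. We will choose $K$ with $K^\kappa\le B$.

\medskip\noindent\emph{Completeness.}
Let $\val(\Phi)=N$. In the canonical partition, each round exchanges $C_0$ with $C_R$ and fixes all other wires. A path from a source therefore finishes its phase on a transfer wire. By Observation~\ref{obs:span}, all spans are at most $B$. Counting the wires gives
\[
\pp(H,B)\le KJN+JN+KR(N+W)\le KJN+JN+3qRKN=(K+4)JN.
\]

\medskip\noindent\emph{Soundness.}
Let $\val(\Phi)\le N/K$, and take a path partition with spans at most $B$. Fix a phase. Let $b$ be the number of paths that end at one of its sources or in one of its copies. We claim that
\begin{equation}\label{eq:phase}
b\ge(1-3/K)JN.
\end{equation}
We may assume $b\le JN$. Then there is a rank $\rho$ whose copies in this phase have at most $JN/R$ breaks in total. We call these copies the \emph{barrier}. There are at most $2J$ of them. A path is \emph{exceptional} if it visits a left input of a barrier copy and does not continue to the corresponding left output. Summing Lemma~\ref{lem:block}(b) over the barrier bounds the number of exceptional paths by
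\[
2J\cdot\frac NK+\Delta\cdot\frac{JN}{R}=\frac{3JN}{K}.
\]

Let $Y$ consist of the sources and sinks of the phase and the nodes of its copies of rank less than $\rho$. Consider an arc that leaves $Y$ or leaves a left output of the barrier. It lies on a wire of this phase that is private, or in a buffer bundle $C_{\rho'}$ with $\rho'<\rho$, or in a set $X_{\rho'}$ with $\rho'<\rho$. Such a wire is used only by copies of rank less than $\rho$ and as a left wire of the barrier. So the arc ends in $Y$ or at a left input of the barrier.

It follows that a non-exceptional path from a source of the phase stays within $Y$ and the barrier. By Observation~\ref{obs:span}, it cannot end at a sink of the phase, so it is counted by $b$. The $JN$ sources start distinct paths, which proves~\eqref{eq:phase}.

Each of the $KJN$ sinks ends a path as well. Summing~\eqref{eq:phase} over the phases gives
\[
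\pp(H,B)\ge KJN+(K-3)JN=(2K-3)JN.
\]

\medskip\noindent\emph{Choice of $K$.}
The ratio between the two cases is at least $(2K-3)/(K+4)>2-11/K$. Put $K=\lfloor B^{1/\kappa}\rfloor$ and $\beta=1/(2\kappa)$. For large $h$, we have $K\ge4$ and $11/K\le h^{-\beta}$. For fixed $h$ the construction takes polynomial time, and Lemma~\ref{lem:dag} completes the proof.
\end{proof}

\section{Exact Algorithm for Fixed Balanced Graphs}\label{sec:exact}

As in the algorithm for stars in~\cite{DMS}, we bound the number of simultaneously active walks and then search a state graph. The bound for stars is obtained there by shifting individual moves. We instead replace everything that happens in a time window. This is possible because, in a balanced graph, $m$ walks can occupy all edges at all times.

\begin{lemma}\label{lem:window}
Let $G$ be balanced, and let $S$ be an optimal schedule for an instance $(G,D,h)$ of \Min{\tau}. In any $h$ consecutive time steps, at most $2m$ walks of $S$ start.
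\end{lemma}
\begin{proof}
At each vertex, fix a bijection from the incoming to the outgoing edges. Together these form a permutation $\pi$ of $E(G)$. Given an interval of at most $h$ time steps, start one walk on each edge $e$ at the first step. Let it traverse $e,\pi(e),\pi^2(e),\dots$ without waiting until the interval ends. These $m$ walks have lifespan at most $h$, and they use every temporal edge of the interval exactly once.

Suppose that more than $2m$ walks of $S$ start in $[t,t+h-1]$. Let $I=[t,t+2h-1]\cap[\Lambda]$, and delete from every walk its temporal edges with times in $I$. A walk that starts before $t$ has no edge after time $t+h-2$, so a prefix of it remains. A walk that starts in $[t,t+h-1]$ disappears. A walk that starts later keeps a suffix, possibly empty. No walk is split in two, so the number of walks drops by more than $2m$.

Since $I$ is a disjoint union of at most two intervals of at most $h$ steps, we can cover all its temporal edges with at most $2m$ new TED walks. The result is a feasible schedule smaller than $S$, a contradiction.
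\end{proof}

\begin{theorem}
An instance $\mathcal I$ of \Min{\tau} on a balanced graph can be solved in time $(n+|D|)^{O(m)}\cdot|\mathcal I|^{O(1)}$.
\end{theorem}
\begin{proof}
A \emph{state} is a multiset of at most $2m$ pairs $(v,a)$, where $v$ is a vertex and $a$ is a demand time. A pair stands for a walk that is at $v$ and was introduced at time $a$. We process the times $t_1,\dots,t_M$ of $T$ in order, beginning with the empty state. A transition at time $t_i$ has three parts.
\begin{enumerate}
\item If $t_i$ is a demand time, add any number of pairs $(v,t_i)$ at cost $1$ each, keeping at most $2m$ pairs in total.
\item Choose some pairs $(v,a)$ with $t_i<a+h$, and move each along an edge leaving its vertex. The chosen edges must be distinct and must include all edges demanded at time $t_i$.
\item Remove any number of pairs.
\end{enumerate}

Given a sequence of $M$ transitions, follow each pair from its introduction and discard the pairs that never move. This gives a feasible schedule whose size is at most the total cost. Conversely, take a normal optimal schedule, and represent each walk by a pair from its first to its last edge. The walks represented at time $t_i$ start in $[t_i-h+1,t_i]$, so there are at most $2m$ of them by Lemma~\ref{lem:window}. This gives a sequence of cost $\OPT$.

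There are at most $(n|D|+1)^{2m}$ states. At each time, each state has at most $\bigl(2(n+1)(m+1)\bigr)^{2m}$ transitions. Since $m\le n^2$, dynamic programming finds a cheapest sequence within the stated time.
\end{proof}

\section{Approximating Constrained TEDSC}\label{sec:approx}

Let $h\ge2$ and $\chi\in\{\ell,\tau\}$. Any walk $p$ can be cut into at most $\lceil\chi(p)/h\rceil$ walks that respect the bound $h$. For length, cut after every $h$ edges. For lifespan, group the edges into consecutive windows of $h$ time steps, beginning at the start of $p$. The linear bound $\lceil x/h\rceil\le1+(x-1)/h$ leads to the ratio $2-1/h$ of~\cite{DMS}. By treating $x=1$ separately, we can use a steeper function. Define
\[
\psi(x)=\frac{h-3+\max\{x,2\}}{h-1}.
\]

\begin{observation}\label{obs:psi}
Every integer $x\ge1$ satisfies $\lceil x/h\rceil\le\psi(x)$. If $x\le h$, then $\psi(x)\le2-1/(h-1)$.
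\end{observation}
\begin{proof}
Let $j=\lceil x/h\rceil$. If $j=1$, use $\psi(x)\ge1$. If $j\ge2$, then $x\ge(j-1)h+1$, and so $h-3+x\ge jh-2\ge j(h-1)$. The second claim holds because $\psi$ is nondecreasing and $\psi(h)=(2h-3)/(h-1)$.
\end{proof}

\begin{lemma}\label{lem:ip}
Among all normal schedules $S$ that cover $D$, with no bound on length or lifespan, one that minimizes $\sum_{p\in S}\psi(\chi(p))$ can be found in polynomial time.
\end{lemma}
\begin{proof}
We use the static expansion restricted to $T$. Put $t_{M+1}=\Lambda+1$, and create a vertex $v_i$ for every $v\in V(G)$ and $i\in[M+1]$. For $i\in[M]$, add the \emph{waiting edges} $(v_i,v_{i+1})$, and add a \emph{moving edge} $(u_i,v_{i+1})$ for each temporal edge $(u,v,t_i)$. We identify demands with their moving edges.

If $\chi=\ell$, give weight $w_e=1$ to moving edges and $w_e=0$ to waiting edges. If $\chi=\tau$, give weight $t_{i+1}-t_i$ to all edges from layer $i$ to layer $i+1$. Whenever $t_i$ is a demand time, we have $t_{i+1}=t_i+1$. Hence every demand has weight $1$, and a path that begins and ends with a demand has weight $\chi(p)$, where $p$ is the corresponding walk.

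For each edge $e\notin D$, introduce an integer variable $x_e$. Its range is $[0,1]$ if $e$ is a moving edge and $[0,|D|]$ if $e$ is a waiting edge. For each demand $d$, introduce $a_d,b_d,y_d\in\{0,1\}$. Here $a_d=1$ means that $d$ is not the first edge of its walk, and $b_d=1$ means that it is not the last. We impose
\begin{align*}
\sum_{e\notin D\text{ entering }\nu}x_e+\sum_{d\in D\text{ entering }\nu}b_d
&=\sum_{e\notin D\text{ leaving }\nu}x_e+\sum_{d\in D\text{ leaving }\nu}a_d
&&\text{for each vertex }\nu,\\
a_d+b_d+y_d&\ge1&&\text{for each }d\in D,
\end{align*}
and we minimize
\[
Z=(h-3)\sum_{d\in D}(1-a_d)+\Bigl(|D|+\sum_{e\notin D}w_ex_e\Bigr)+\sum_{d\in D}y_d .
\]
Each variable occurs in at most two constraints, with coefficients $\pm1$. Proposition~\ref{prop:ej} therefore solves this integer program in polynomial time.

A normal schedule $S$ covering $D$ has at most $|D|$ walks. It gives a solution in which $x_e$ counts the walks that use $e$, and $y_d=1$ exactly if $d$ alone forms a walk. The three terms of $Z$ are then $(h-3)|S|$, the sum of all $\chi(p)$, and the number of walks with $\chi(p)=1$. Thus $Z=(h-1)\sum_{p\in S}\psi(\chi(p))$.

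Conversely, take any solution. Make $x_e$ copies of each edge $e\notin D$ and one copy of each demand. At each vertex, pair the copies counted on the left of its equation with those counted on the right. The expansion is acyclic, so the pairing joins the copies into paths. Each path begins with a demand that has $a_d=0$ and ends with a demand that has $b_d=0$. Every demand is used once, and every other moving edge at most once. The paths thus form a normal schedule $S$ that covers $D$.

The first two terms of $Z$ again equal $(h-3)|S|$ and $\sum_{p\in S}\chi(p)$. A walk with $\chi(p)=1$ is a single demand with $a_d=b_d=0$, which forces $y_d=1$. Hence $Z\ge(h-1)\sum_{p\in S}\psi(\chi(p))$, and an optimal solution yields the desired schedule.
\end{proof}

\begin{theorem}
For $\chi\in\{\ell,\tau\}$ and $h\ge2$, a feasible schedule for \Min{\chi} with at most $\bigl(2-\frac1{h-1}\bigr)\OPT$ walks can be computed in polynomial time.
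\end{theorem}
\begin{proof}
Compute the schedule $S$ of Lemma~\ref{lem:ip} and cut its walks as described above. The pieces form a feasible schedule. Let $S^*$ be a normal optimal schedule, which exists by Lemma~\ref{lem:normal}. By Observation~\ref{obs:psi} and the choice of $S$, the number of pieces is at most
\[
\sum_{p\in S}\psi(\chi(p))\le\sum_{p\in S^*}\psi(\chi(p))\le\Bigl(2-\frac1{h-1}\Bigr)\OPT.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Unless $\mathrm P=\mathrm{NP}$, the best constant approximation ratio for both constrained variants of TEDSC is exactly $2$. When $h$ is part of the input, a polynomial-time algorithm can save $1/(h-1)$ on this ratio, and under ETH it cannot save $\omega(\log^2h)/h$. We leave this polylogarithmic gap open. For fixed $h$ the gap is wider, and it would be interesting to know whether the exponent $\beta$ in Theorem~\ref{thm:const} can be brought close to $1$.

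The lifespan variant is solvable in polynomial time on every fixed balanced graph. We do not know whether it is fixed-parameter tractable in $n$ on these graphs. Our exchange argument needs balance, so the complexity on other fixed graphs, including fixed DAGs, also remains open.

\end{document}
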